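\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\smallskip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Sharp Lower Bounds on the Lack of Robustness Caused by Prior-Data Conflict}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how robust a Bayesian analysis can be when its prior conflicts with the data. For linear models with log-concave errors, and for the multivariate normal linear model with unknown covariance, conflict at level $\alpha$ forces the worst case sensitivity to the prior to be at least the level $\alpha$ critical value of the likelihood ratio statistic. This holds for every prior and every sample size, and it is sharp. In regular parametric models it holds asymptotically, uniformly over all priors on a compact set. Conflict with a conditional prior has much weaker consequences. In the location-scale normal model the smallest sensitivity compatible with such a conflict is asymptotic to $\frac{4}{3\sqrt{\pi}}\{\log(1/\alpha)\}^{3/2}$ as $\alpha\rightarrow0.$
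\end{abstract}

\section{Introduction}

One of the main reasons given for checking a prior against the data is that, when the check fails, the inferences may depend heavily on the prior. Al-Labadi and Evans (2015) showed that the worst case sensitivity of relative belief inferences to $\epsilon$-contamination is governed by the maximized relative belief ratio. They found this quantity to be very large in examples where a conjugate prior conflicts with the data. It is natural to ask whether this is unavoidable. Perhaps a prior with heavier tails, several modes or some other special shape could fail the check badly and still give stable inferences. In this paper we determine how much sensitivity a given degree of conflict forces when the prior is arbitrary.

Let $\{f_{\theta}:\theta\in\Theta\}$ be the model densities for the data $x,$ with probability measures $P_{\theta},$ and let the prior $\Pi$ be any probability measure on $\Theta.$ Write $M$ for the prior predictive measure and $m(x)=\int f_{\theta}(x)\,\Pi(d\theta)$ for its density. The relative belief ratio at $\theta$ is $RB(\theta\,|\,x)=f_{\theta}(x)/m(x).$ With $h(x)=\sup_{\theta\in\Theta}f_{\theta}(x),$ assumed measurable and finite almost everywhere, put
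\[
R(x)=\frac{h(x)}{m(x)},\qquad\Lambda_{\theta}(x)=\frac{h(x)}{f_{\theta}(x)}.
\]
So $R$ is the maximized relative belief ratio and $\Lambda_{\theta}$ is the likelihood ratio statistic. When the distribution of $\Lambda_{\theta}$ under $P_{\theta}$ is free of $\theta,$ let $\Lambda$ denote a variable with this distribution. Our main result is that, in two large classes of models,
\begin{equation}
M(R\geq r)\geq P(\Lambda\geq r)\quad\text{for every prior }\Pi\text{ and every }r. \label{main}
\end{equation}
At $r=R(x)$ the left side is the tail probability used to check the prior, while the function on the right does not involve the prior at all.

The check for conflict is due to Evans and Moshonov (2006), and the invariant form used here is one of those proposed in Nott, Wang, Evans and Englert (2020). The connection with robustness is invoked in the latter paper, in Al-Labadi, Alzaatreh and Evans (2023) and in Evans and Zheng (2026). Evans and Zheng also use the maximized likelihood to get a lower bound on the tail probability, which is evaluated by simulation for the prior at hand. We know of no earlier sharp bound on the sensitivity in terms of the tail probability that is valid for all priors. For a degenerate prior, $1/R(x)$ is the minimum Bayes factor of Edwards, Lindman and Savage (1963), and (\ref{main}) identifies their case as the extreme one.

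Two special cases of (\ref{main}) can be extracted from work in probability. For a real location parameter it follows from the fact that a log-concave distribution is less dispersed than its convolution with any other, see Lewis and Thompson (1981), Droste and Wefelmeyer (1985) and Klaassen (1985). For a normal mean with known covariance it follows from the volume-contracting flow that Aishwarya and Li (2024) constructed to compare R\'{e}nyi entropies. Lemma \ref{flow} below adapts their method, in which the velocity of a mixture is a posterior mean and its divergence is a posterior covariance. They apply it to normal errors and note that it covers log-concave errors on the line. Here it is carried to all log-concave errors in every dimension and, by changing both the reference measure and the flow, to priors on a covariance matrix.

Section 2 explains what (\ref{main}) says about robustness. Section 3 proves it for the two classes of models, and shows that log-concavity is necessary among smooth symmetric unimodal location models on the line. Section 4 gives the asymptotic version. Section 5 treats the check of a conditional prior, where the answer is of a different order of magnitude.

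\section{Conflict and Worst Case Sensitivity}

Consider the priors $\Pi_{\epsilon}=(1-\epsilon)\Pi+\epsilon Q,$ where $Q$ is any probability measure on $\Theta,$ and let $m_{Q}$ be the prior predictive density under $Q.$ Then $R(x)=\sup_{Q}m_{Q}(x)/m(x),$ and the relative belief ratio $RB_{\epsilon}$ based on $\Pi_{\epsilon}$ satisfies
\begin{equation}
\inf_{Q}RB_{\epsilon}(\theta\,|\,x)=\frac{RB(\theta\,|\,x)}{1-\epsilon+\epsilon R(x)}. \label{rb}
\end{equation}

The same number controls credible regions. Let $A$ have posterior content $\gamma\in[1/2,1),$ and put $r(A)=\sup_{\theta\in A}RB(\theta\,|\,x)$ and $\epsilon^{\ast}=\epsilon/(1-\epsilon).$ By a result of Huber (1973), stated as Lemma 1 in Al-Labadi and Evans (2015), the posterior content of $A$ ranges, as $Q$ varies, over an interval of length
\begin{equation}
\delta(A)=\frac{(1-\gamma)\epsilon^{\ast}r(A)}{1+\epsilon^{\ast}r(A)}+\frac{\gamma\epsilon^{\ast}r(A^{c})}{1+\epsilon^{\ast}r(A^{c})}\geq\frac{(1-\gamma)\epsilon^{\ast}R(x)}{1+\epsilon^{\ast}R(x)}. \label{delta}
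\end{equation}
The inequality holds because the larger of $r(A)$ and $r(A^{c})$ is $R(x).$ We therefore refer to $R(x)$ as the worst case sensitivity.

The check of Evans and Moshonov (2006) is $M_{T}(m_{T}(t)\leq m_{T}(T(x))),$ where $T$ is minimal sufficient and $m_{T}$ is its prior predictive density. It is computed conditionally on an ancillary when there is one. The value depends on the support measure for $T.$ We use the support measure for which the maximized likelihood of $T$ is constant in $t.$ Then $m_{T}$ is proportional to $1/R$ and the check is
\begin{equation}
p(x)=M(R\geq R(x)). \label{check}
\end{equation}
This is the maximum relative belief check of Nott et al.\ (2020), and it does not depend on the choice of $T$ or of the parameterization. For the models of Section 3.1, given the residuals, the support measure is just volume measure.

Let $\lambda_{\alpha}=\inf\{r:P(\Lambda\geq r)\leq\alpha\}$ be the level $\alpha$ critical value of the likelihood ratio statistic. Whenever (\ref{main}) holds we have $p(x)\geq P(\Lambda\geq R(x)),$ and so
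\begin{equation}
p(x)\leq\alpha\quad\Longrightarrow\quad R(x)\geq\lambda_{\alpha}. \label{implies}
\end{equation}
Substituting this in (\ref{rb}) and (\ref{delta}) gives a guaranteed amount of instability for every relative belief ratio and every credible region.

If $\Pi$ is degenerate at $\theta,$ then $R=\Lambda_{\theta}$ and (\ref{main}) is an equality. Requiring the prior to have a smooth positive density does not improve the bound. Indeed, as such priors concentrate at $\theta,$ $m\rightarrow f_{\theta}$ in $L^{1}$ in the models of Section 3, and so $R$ converges in distribution to $\Lambda.$

\section{Exact Bounds for Arbitrary Priors}

The idea is to deform the prior into a degenerate one in such a way that $R$ decreases stochastically throughout. Let $\mathcal{C}$ be the class of smooth nondecreasing functions $\chi:[0,\infty)\rightarrow[0,1]$ that vanish near 0. For $c>0,$ the indicator of $(c,\infty)$ is a pointwise limit of members of $\mathcal{C}.$ So (\ref{main}) follows from
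\begin{equation}
E_{M}\,\chi(1/R)\leq E\,\chi(1/\Lambda)\quad\text{for all }\chi\in\mathcal{C}. \label{smooth}
\end{equation}
Both of the exact results rest on the next lemma, which is proved in the Appendix.

\begin{lemma}
\label{flow}Let $h$ be a smooth positive function on an open subset $U$ of a Euclidean space, let $\chi\in\mathcal{C},$ and put $J(g)=\int_{U}g\,\chi(g)\,h\,dy$ for nonnegative $g\in L^{1}(h\,dy).$ Then $J$ is continuous in the norm of $L^{1}(h\,dy).$

Suppose further that the positive functions $g_{i}(u,y)$ and the vector fields $\xi_{i}(u,y),$ $i=1,\ldots,N,$ are smooth on $[0,u_{1}]\times U$ and satisfy the following, with $\nabla$ and $\dv$ acting on $y.$
\newline(i) $\partial_{u}g_{i}+\langle\xi_{i},\nabla g_{i}\rangle=0$ and $\dv(h\xi_{i})=0$ for all $i.$
\newline(ii) $\langle\xi_{i}-\xi_{j},\nabla\log g_{i}-\nabla\log g_{j}\rangle\leq0$ for all $i,j.$
\newline(iii) For each $c>0,$ some compact subset of $U$ contains $\{y:g_{i}(u,y)\geq c\}$ for all $i$ and $u.$
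\newline Then $J(\sum_{i}w_{i}g_{i}(u,\cdot))$ is nondecreasing in $u$ for every probability vector $(w_{1},\ldots,w_{N}).$
\end{lemma}

In both classes of models $\theta\mapsto f_{\theta}$ is continuous into $L^{1},$ so every $m$ is an $L^{1}$ limit of finite mixtures. By the continuity of $J,$ only priors with finite support need to be considered.

\subsection{Linear Models With Log-Concave Errors}

Let $x=D\theta+e,$ where $\theta\in\mathbb{R}^{d},$ the $n\times d$ matrix $D$ has rank $d,$ and $e$ has a known log-concave density on $\mathbb{R}^{n}.$ The coordinates of $e$ need not be independent or symmetric. This includes regression with normal, logistic, Laplace or extreme value errors of known scale and, after taking logarithms, gamma regression with known shape. The least squares estimate is $t=(D^{\prime}D)^{-1}D^{\prime}x$ and the residual $a=x-Dt$ is ancillary.

\begin{proposition}
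\label{logconcave}(i) For every log-concave density $f$ on $\mathbb{R}^{d},$ every probability measure $\Pi$ on $\mathbb{R}^{d}$ and every $c>0,$
\[
\int_{\{f\ast\Pi\leq c\}}(f\ast\Pi)(y)\,dy\geq\int_{\{f\leq c\}}f(y)\,dy.
\]
(ii) In the linear model with log-concave errors, (\ref{main}) holds both conditionally on $a$ and unconditionally.
\end{proposition}

\begin{proof}
(i) Take $U=\mathbb{R}^{d}$ and $h=1$ in Lemma \ref{flow}. It is enough to show that $J(f\ast\Pi)\leq J(f)$ for each $\chi\in\mathcal{C}.$ The convolution of $f$ with a $N(0,\eta I)$ density is smooth and positive, vanishes at infinity, and is log-concave by Pr\'{e}kopa (1973). It converges to $f$ in $L^{1}$ as $\eta\rightarrow0,$ and convolution with $\Pi$ preserves this convergence. So we may assume that $f$ has these properties and that $\Pi$ puts masses $w_{i}$ on finitely many points $\theta_{i}.$

For $u\in[0,1]$ put $y_{i}=y-(1-u)\theta_{i},$ $g_{i}(u,y)=f(y_{i})$ and $\xi_{i}=-\theta_{i}.$ Conditions (i) and (iii) of the lemma are immediate. Since $y_{i}-y_{j}=(1-u)(\xi_{i}-\xi_{j}),$ the concavity of $\log f$ gives, for $u<1,$
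\[
\langle\xi_{i}-\xi_{j},\nabla\log g_{i}-\nabla\log g_{j}\rangle=\frac{\langle y_{i}-y_{j},\nabla\log f(y_{i})-\nabla\log f(y_{j})\rangle}{1-u}\leq0,
\]
and the left side is 0 at $u=1.$ The mixture $\sum_{i}w_{i}g_{i}$ equals $f\ast\Pi$ at $u=0$ and $f$ at $u=1,$ so the lemma gives the result.

(ii) Given $a,$ the density of $t$ is $f_{a}(t-\theta),$ where $f_{a}(z)$ is proportional to the error density at $Dz+a$ and so is log-concave. The constant of proportionality cancels from $R$ and $\Lambda_{\theta},$ leaving
\[
R(x)=\frac{\sup f_{a}}{(f_{a}\ast\Pi)(t)},\qquad\Lambda_{\theta}(x)=\frac{\sup f_{a}}{f_{a}(t-\theta)}.
\]
As $a$ is independent of $\theta,$ the conditional density of $t$ under $M$ is $f_{a}\ast\Pi.$ Part (i) with $c=\sup f_{a}/r$ is then the conditional statement. Averaging over $a$ gives the unconditional one.
\end{proof}

The result extends to the marginal prior of a hyperparameter $\psi.$ Suppose that $\theta=B\psi+\zeta,$ where $B$ has full column rank and $\zeta$ has a fixed log-concave distribution independent of $\psi.$ Then $x=DB\psi+(D\zeta+e)$ is again a linear model with log-concave errors. So (\ref{main}) holds for the model $\{m(\cdot\,|\,\psi)\}$ and every marginal prior on $\psi.$ This is useful because contamination by a point mass in $\theta$ may be thought too severe when $n$ is large.\smallskip

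\noindent\textbf{Example 1.} \textit{Location normal model.}

For a sample of $n$ from the $N(\mu,1)$ distribution, $2\log\Lambda\sim\chi_{1}^{2}.$ The values of $\lambda_{\alpha}$ at $\alpha=0.05,0.01$ and $0.001$ are about $6.8,$ $27.6$ and $224,$ and
\begin{equation}
\lambda_{\alpha}\sim\frac{1}{\alpha\sqrt{\pi\log(1/\alpha)}}\quad\text{as }\alpha\rightarrow0. \label{rate}
\end{equation}
For instance, suppose that $p(x)\leq0.001.$ By (\ref{rb}), whatever the prior, a contamination with $\epsilon=0.05$ can divide every relative belief ratio by more than 12.

Now let the prior be any mixture over $\psi$ of $N(\psi,\tau^{2})$ distributions with $\tau$ fixed. Then $\bar{x}\,|\,\psi\sim N(\psi,\tau^{2}+1/n),$ and neither $p(x)$ nor $\lambda_{\alpha}$ changes when $\psi$ is regarded as the parameter. So $p(x)\leq\alpha$ implies that $m_{Q}(x)/m(x)\geq\lambda_{\alpha}$ for the smooth direction $Q=N(\bar{x},\tau^{2}).$ For a $N(\mu_{0},\tau^{2})$ prior this ratio equals $\lambda_{p(x)}$ for every $n.$ At a given level of conflict, the conjugate prior is therefore the \textit{least} sensitive of all these mixtures to contamination of the mixing distribution. $\blacksquare$\smallskip

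Log-concavity cannot be dropped. The following shows, for example, that (\ref{main}) fails for a single observation with Student error.

\begin{proposition}
\label{converse}Let $f$ be a positive, symmetric, twice continuously differentiable density on $\mathbb{R}$ that is strictly decreasing on $(0,\infty).$ Then (\ref{main}) holds in the model $f_{\theta}(x)=f(x-\theta)$ if and only if $f$ is log-concave.
\end{proposition}

\begin{proof}
Sufficiency is Proposition \ref{logconcave}. If $f$ is not log-concave, then $(\log f)^{\prime\prime}>0$ on an interval in $(0,\infty),$ and this interval contains a point $z$ with $f^{\prime}(z)<0.$ Let $\Pi$ put mass $1/2$ at each of $\pm\eta,$ where $0<2\eta<z.$ Then $m\geq f(2\eta)>f(z)$ on $[0,\eta]$ and $m$ is strictly decreasing on $[\eta,\infty).$ So $\{m\leq f(z)\}=\{|x|\geq z_{\eta}\},$ where $m(z_{\eta})=f(z)$ and $|z_{\eta}-z|<\eta.$ Taylor expansion gives
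\[
z_{\eta}=z-\eta^{2}f^{\prime\prime}(z)/\{2f^{\prime}(z)\}+o(\eta^{2}).
\]
With $\bar{F}$ the upper tail function of $f$ and $r=f(0)/f(z),$
\begin{align*}
M(R\geq r) & =\bar{F}(z_{\eta}-\eta)+\bar{F}(z_{\eta}+\eta)=2\bar{F}(z_{\eta})-\eta^{2}f^{\prime}(z)+o(\eta^{2})\\
& =2\bar{F}(z)+\eta^{2}\frac{f(z)^{2}(\log f)^{\prime\prime}(z)}{f^{\prime}(z)}+o(\eta^{2}).
\end{align*}
For small $\eta$ this is less than $2\bar{F}(z)=P(\Lambda\geq r).$
\end{proof}

\subsection{Normal Models With Unknown Covariance}

Let the data be the $n\times q$ matrix $Y=D\beta+E.$ Here $D$ is $n\times k$ of rank $k,$ $n\geq k+q,$ and the rows of $E$ are independent $N_{q}(0,\Sigma).$ The parameter $\theta=(\beta,\Sigma)$ consists of an arbitrary $k\times q$ matrix and an arbitrary positive definite matrix.

This is not a location model, and a different deformation is required. We add $uI$ to every covariance matrix in the support of the prior. As $u$ grows, the components of $m$ become indistinguishable relative to their common scale.

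\begin{proposition}
\label{normal}In the multivariate normal linear model, (\ref{main}) holds for every prior on $(\beta,\Sigma).$
\end{proposition}

\begin{proof}
Give the $n\times q$ matrices the inner product $\langle Y,Z\rangle=\tr(Y^{\prime}Z).$ Let $P_{D}$ be the orthogonal projection onto the column space of $D,$ and put $S=Y^{\prime}(I-P_{D})Y.$ The open set $U=\{Y:\det S>0\}$ has full measure, and on it $h(Y)=(2\pi e)^{-nq/2}\det(S/n)^{-n/2}.$ If $l_{1},\ldots,l_{q}$ are the eigenvalues of $\Sigma^{-1}S/n,$ then
\begin{equation}
\log\Lambda_{\theta}=\frac{n}{2}\sum_{j=1}^{q}(l_{j}-1-\log l_{j})+\frac{1}{2}\Vert(P_{D}Y-D\beta)\Sigma^{-1/2}\Vert^{2}. \label{lr}
\end{equation}
This shows that the distribution of $\Lambda_{\theta}$ is free of $\theta.$

Let $\Pi$ put masses $w_{i}$ on finitely many points $(\beta_{i},\Sigma_{i}).$ For $u\geq0$ let $f_{i}(u,\cdot)$ be the density of $Y$ under $(\beta_{i},\Sigma_{i}+uI),$ and put
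\[
g_{i}=\frac{f_{i}}{h},\qquad\xi_{i}=-\frac{1}{2}\nabla\log f_{i}=\frac{1}{2}(Y-D\beta_{i})K_{i},\qquad K_{i}=(\Sigma_{i}+uI)^{-1}.
\]
We verify the conditions of Lemma \ref{flow} on an arbitrary interval $[0,u_{1}].$

First, $\dv\xi_{i}=(n/2)\tr K_{i}.$ Since $(I-P_{D})D=0,$ the derivative of $S$ in the direction $\xi_{i}$ is $(SK_{i}+K_{i}S)/2,$ and so that of $\log\det S$ is $\tr K_{i}.$ Hence $\langle\xi_{i},\nabla\log h\rangle=-(n/2)\tr K_{i}$ and $\dv(h\xi_{i})=0.$ The heat equation $\partial_{u}f_{i}=\frac{1}{2}\dv\nabla f_{i}$ now gives
\[
0=\partial_{u}(hg_{i})+\dv(hg_{i}\xi_{i})=h\{\partial_{u}g_{i}+\langle\xi_{i},\nabla g_{i}\rangle\},
\]
so (i) holds. Next, $h$ cancels from $\log g_{i}-\log g_{j},$ and so
\[
\langle\xi_{i}-\xi_{j},\nabla\log g_{i}-\nabla\log g_{j}\rangle=-2\Vert\xi_{i}-\xi_{j}\Vert^{2}\leq0,
\]
which is (ii). Finally, by (\ref{lr}), $g_{i}\geq c$ confines the eigenvalues of $S$ to a compact subset of $(0,\infty)$ and bounds $P_{D}Y,$ uniformly for $u\leq u_{1}.$ As $\Vert Y\Vert^{2}=\tr S+\Vert P_{D}Y\Vert^{2},$ this gives (iii).

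So $J_{u}=J(\sum_{i}w_{i}g_{i}(u,\cdot))$ is nondecreasing on $[0,\infty),$ and $J_{0}=E_{M}\,\chi(1/R).$ Now
\[
h(\sqrt{u}Y)=u^{-nq/2}h(Y),\qquad f_{\beta,\Sigma}(\sqrt{u}Y)=u^{-nq/2}f_{\beta/\sqrt{u},\Sigma/u}(Y).
\]
A change of variable therefore gives $J_{u}=J(\sum_{i}w_{i}f_{\beta_{i}/\sqrt{u},\,I+\Sigma_{i}/u}/h).$ By the continuity of $J,$ this tends to $J(f_{0,I}/h)=E\,\chi(1/\Lambda)$ as $u\rightarrow\infty,$ which proves (\ref{smooth}).
\end{proof}

\noindent\textbf{Example 2.} \textit{Location-scale normal model.}

Consider a sample of $n\geq2$ from the $N(\mu,\sigma^{2})$ distribution, with mean $\bar{x}$ and standard deviation $s.$ Here (\ref{check}) is the check of Evans and Moshonov with the invariant support measure $d\bar{x}\,ds/s^{2}.$ By (\ref{lr}), for every joint prior on $(\mu,\sigma^{2}),$
\[
p(x)\geq P\left(Z^{2}+C-n-n\log(C/n)\geq2\log R(x)\right),
\]
where $Z\sim N(0,1)$ and $C\sim\chi_{n-1}^{2}$ are independent. $\blacksquare$

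\section{Bounds for Regular Models}

No exact result of this kind holds for all models. Suppose that the sample space is finite and every $f_{\theta}$ is positive. Under the joint distribution of $(\theta,x),$ both $R$ and $\Lambda_{\theta}$ have mean $\sum_{x}h(x).$ So $R$ can dominate $\Lambda_{\theta}$ stochastically only if the two have the same distribution. This is impossible when $\theta$ and $x$ are dependent, since $E\log R-E\log\Lambda_{\theta}$ is their mutual information.

The inequality does hold in the limit, with an error that is uniform over priors. Consider a sequence of models $\{f_{n,\theta}\}$ indexed by an open set $\Theta\subset\mathbb{R}^{d}.$ Let $K\subset\Theta$ be compact, write $|\cdot|$ for the maximum norm, and assume the following standard conditions.\smallskip

\noindent(A1) For each convergent sequence $\theta_{n}\in K$ there are a positive definite matrix $H$ and statistics $\Delta_{n}$ such that, under $P_{n,\theta_{n}},$ $\Delta_{n}$ converges in distribution to $N_{d}(0,H)$ and, for every $B>0,$
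\[
\sup_{|z|\leq B}\left\vert \log\frac{f_{n,\theta_{n}+z/\sqrt{n}}}{f_{n,\theta_{n}}}-z^{\prime}\Delta_{n}+\frac{1}{2}z^{\prime}Hz\right\vert \rightarrow0\quad\text{in probability.}
\]

\noindent(A2) There are estimators $\tilde{\theta}_{n}$ for which
\[
e(b)=\limsup_{n}\,\sup_{\theta\in K}P_{n,\theta}(\sqrt{n}|\tilde{\theta}_{n}-\theta|>b)\rightarrow0\quad\text{as }b\rightarrow\infty.
\]

\begin{proposition}
\label{regular}Under (A1) and (A2) there is a sequence $\eta_{n}\rightarrow0,$ depending only on the models and $K,$ such that for every prior concentrated on $K$ and every $x,$
\[
p(x)\geq P(\chi_{d}^{2}\geq2\log R(x))-\eta_{n}.
\]
\end{proposition}

\begin{proof}
Put $G(r)=P(\chi_{d}^{2}\geq2\log r).$ The function $G$ is continuous and decreases from 1 to 0 on $[1,\infty),$ and $M(R\geq r)$ is nonincreasing in $r.$ So, by using a finite grid of values of $r,$ it suffices to prove for each fixed $r>1$ that
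\begin{equation}
\liminf_{n}\,\inf_{\Pi}M(R\geq r)\geq G(r). \label{liminf}
\end{equation}

First fix $B,$ and restrict the infimum to priors on $K$ whose support has diameter at most $B/\sqrt{n}.$ Choose priors $\Pi_{n}$ that attain the lower limit along a subsequence, and points $\theta_{n}$ in their supports. Along a further subsequence $\theta_{n}$ converges, and the distribution of $\sqrt{n}(\theta-\theta_{n})$ under $\Pi_{n}$ converges weakly to some $\nu$ on $\{|z|\leq B\}.$ By (A1), under $P_{n,\theta_{n}},$
\[
L_{n}=\frac{m}{f_{n,\theta_{n}}}=L(\Delta_{n})(1+o_{P}(1)),\qquad L(\Delta)=\int e^{z^{\prime}\Delta-z^{\prime}Hz/2}\,\nu(dz).
\]
Taking $z=H^{-1}\Delta_{n},$ which is bounded in probability, gives $h/f_{n,\theta_{n}}\geq\exp\{\Delta_{n}^{\prime}H^{-1}\Delta_{n}/2+o_{P}(1)\}.$ Thus $R\geq\tilde{R}_{n},$ where
\[
\tilde{R}_{n}=R_{\infty}(\Delta_{n})(1+o_{P}(1)),\qquad R_{\infty}(\Delta)=e^{\Delta^{\prime}H^{-1}\Delta/2}/L(\Delta).
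\]
The portmanteau theorem for nonnegative lower semicontinuous functions gives, along the subsequence and with $\Delta\sim N_{d}(0,H),$
\[
\liminf M(R\geq r)\geq\liminf E_{\theta_{n}}[L_{n}1\{\tilde{R}_{n}>r\}]\geq E[L(\Delta)1\{R_{\infty}(\Delta)>r\}].
\]
In the model $\Delta\sim N_{d}(Hz,H)$ with prior $\nu,$ the maximized relative belief ratio is $R_{\infty},$ and the right side is the prior predictive probability that it exceeds $r.$ By Proposition \ref{logconcave} and the continuity of $G,$ this is at least $G(r).$

Now let $\Pi$ be any prior on $K,$ and fix $0<b<B/2.$ Partition $\mathbb{R}^{d}$ by a grid of cubes of side $B/\sqrt{n}.$ Averaging over translations shows that the grid can be placed so that the points within $b/\sqrt{n}$ of the boundary of a cube have prior probability at most $2db/B.$ Let $\iota$ and $\hat{\iota}$ index the cubes containing $\theta$ and $\tilde{\theta}_{n}.$ Under the joint distribution of $(\theta,x),$
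\[
P(\hat{\iota}\neq\iota)\leq2db/B+e(b)+o(1)
\]
uniformly in $\Pi.$

For a cube $j$ with prior probability $w_{j}>0,$ let $m_{j}$ and $R_{j}=h/m_{j}$ correspond to the prior conditioned on that cube. Its posterior probability is $q_{j}=w_{j}m_{j}/m,$ so $R=R_{j}q_{j}/w_{j}\geq R_{j}q_{j}$ wherever $m_{j}>0.$ Also
\[
E(1-q_{\iota})=E\Big(1-\sum_{j}q_{j}^{2}\Big)\leq E(1-q_{\hat{\iota}}^{2})\leq2E(1-q_{\hat{\iota}})=2P(\hat{\iota}\neq\iota).
\]
For $\eta\in(0,1),$ Markov's inequality now gives
\[
M(R\geq r)\geq P\left(R_{\iota}\geq\frac{r}{1-\eta}\right)-\frac{2}{\eta}P(\hat{\iota}\neq\iota).
\]
Given $\iota=j,$ the data have density $m_{j},$ so the first part of the proof applies uniformly in $j.$ The left side of (\ref{liminf}) is therefore at least
\[
G(r/(1-\eta))-2\{2db/B+e(b)\}/\eta.
\]
Let $B\rightarrow\infty,$ then $b\rightarrow\infty,$ and then $\eta\rightarrow0.$
\end{proof}

No smoothness is required of the prior and it may depend on $n.$ In particular, priors that are as informative as the data are covered. Whenever Wilks' theorem holds, degenerate priors attain the bound in the limit.\smallskip

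\noindent\textbf{Example 3.} \textit{Bernoulli and other exponential families.}

Consider a sample from a minimal exponential family with open natural parameter space, canonical statistic $T$ and cumulant function $\kappa.$ Condition (A1) holds with $\Delta_{n}=\sqrt{n}(\bar{T}-\nabla\kappa(\theta_{n})),$ by Taylor expansion of $\kappa$ and Lyapunov's central limit theorem. For (A2) take $\tilde{\theta}_{n}=(\nabla\kappa)^{-1}(\bar{T})$ when this is defined, and use Chebyshev's inequality and the smoothness of $(\nabla\kappa)^{-1}.$ So Proposition \ref{regular} applies to the Bernoulli model, with $d=1,$ uniformly over all priors on a closed subinterval of $(0,1).$ $\blacksquare$

\section{Conflict With a Conditional Prior}

Return to Example 2 and factor the prior into a marginal $\Pi_{1}$ for $\sigma$ and a conditional for $\mu$ given $\sigma.$ Evans and Moshonov (2006) check these in turn. The first check is $p_{1}(x)=M(m_{V}(V)\leq m_{V}(V(x))),$ where we take $V=\log s.$ Since $V$ follows a log-concave location model in $\log\sigma,$ Proposition \ref{logconcave} applies to it. The second check uses the conditional prior predictive density $m(\cdot\,|\,s)$ of the sample mean, namely,
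\[
p_{2}(x)=M(m(t\,|\,s)\leq m(\bar{x}\,|\,s)\,|\,s).
\]
The sensitivity that Al-Labadi and Evans (2015) associate with the second check is
\[
W(x)=\int RB((\bar{x},\sigma^{2})\,|\,x)\,\Pi_{1}(d\sigma),
\]
which is the supremum of $m_{Q}(x)/m(x)$ over all $Q$ with marginal $\Pi_{1}.$

When $\sigma$ is known, (\ref{rate}) shows that $p_{2}(x)\leq\alpha$ forces $W(x)$ to be nearly of order $1/\alpha.$ The conjugate example in that paper has $p_{2}(x)=1.7\times10^{-10}$ and $W(x)=8.0\times10^{9},$ which suggests the same for unknown $\sigma.$ In fact the sensitivity must still diverge, but it can do so far more slowly, even when the prior on $\sigma$ passes its own check.

\begin{proposition}
\label{conditional}Fix $n\geq2$ and $b\in[0,1).$ Let $w(\alpha)$ be the infimum of $W(x)$ over all priors and samples with $p_{1}(x)\geq b$ and $p_{2}(x)\leq\alpha.$ Then
\[
\lim_{\alpha\rightarrow0}\frac{w(\alpha)}{\{\log(1/\alpha)\}^{3/2}}=\frac{4}{3\sqrt{\pi}}.
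\]
\end{proposition}

\begin{proof}
Put $\tau=\sigma/\sqrt{n}$ and regard $\Pi$ as a measure on $(\mu,\tau).$ Let $k_{\tau}$ be the sampling density of $s$ and $m_{T}$ the prior predictive density of $(\bar{x},s),$ both with respect to volume. For the observed data define
\[
A(d\mu,d\tau)=\frac{k_{\tau}(s)\,\Pi(d\mu,d\tau)}{\sqrt{2\pi}\,\tau\,m_{T}(\bar{x},s)},\qquad g(t)=\int e^{-(t-\mu)^{2}/2\tau^{2}}A(d\mu,d\tau).
\]
Then $g(t)=m(t\,|\,s)/m(\bar{x}\,|\,s).$ So, with $\Vert A\Vert$ the total mass of $A,$
\begin{equation}
g(\bar{x})=1,\qquad W(x)=\Vert A\Vert,\qquad p_{2}(x)=\frac{\int_{\{g\leq1\}}g}{\int g}. \label{reduce}
\end{equation}
Write $L=\log(1/\alpha),$ let $\bar{\Phi}$ be the upper tail function of the $N(0,1)$ distribution, and put $\kappa(v)=\sqrt{2\log v}/v,$ which is decreasing for $v\geq e.$ For an interval $[0,\ell],$ let $\rho(y)=\min(y,\ell-y).$\smallskip

\textit{Lower bound.} Suppose that $p_{2}(x)\leq\alpha\leq1/2,$ and write $W=W(x).$ The set $K=\{g>1\}$ has positive finite length $\ell.$ Rescaling $t,\mu$ and $\tau$ by a common factor changes neither $\Vert A\Vert$ nor the ratio in (\ref{reduce}), so assume that $\ell=1/\alpha=e^{L}.$ As $g\leq W,$
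\[
\int_{K^{c}}g\leq\frac{\alpha}{1-\alpha}\int_{K}g\leq2W.
\]

We next close up the gaps in $K.$ Let $F(t)$ be the length of $K\cap(-\infty,t],$ and put
\[
\tilde{g}(y)=\int e^{-(y-F(\mu))^{2}/2\tau^{2}}A(d\mu,d\tau).
\]
The map $F$ is 1-Lipschitz, so $\tilde{g}(F(t))\geq g(t).$ It carries Lebesgue measure on $K$ to Lebesgue measure on $[0,\ell].$ Since also $\int\tilde{g}=\int g,$
\begin{equation}
\tilde{g}\geq1\text{ almost everywhere on }[0,\ell],\qquad\int_{[0,\ell]^{c}}\tilde{g}\leq2W. \label{compressed}
\end{equation}

Fix $\eta\in(0,1/2).$ Put $\omega(y)=\kappa(\rho(y))$ when $\rho(y)\geq e^{\eta L},$ and $\omega(y)=0$ otherwise. For large $L,$
\[
\Omega=\int\omega=\frac{4\sqrt{2}}{3}\left\{(L-\log2)^{3/2}-(\eta L)^{3/2}\right\}\leq2L^{3/2}.
\]
We claim that every function $\varphi(y)=e^{-(y-\mu)^{2}/2\tau^{2}}$ with $\mu\in[0,\ell]$ satisfies
\begin{equation}
\int\varphi\,\omega\leq\frac{\sqrt{2\pi}}{1-\eta}+o(1)+\frac{2}{\sqrt{L}}\int_{[0,\ell]^{c}}\varphi. \label{claim}
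\end{equation}
Here and in the rest of the lower bound, $o(1)$ refers to $L\rightarrow\infty$ and is uniform in $\mu$ and $\tau.$

If $\int_{[0,\ell]^{c}}\varphi\geq L^{2},$ the last term of (\ref{claim}) is at least $\Omega\geq\int\varphi\,\omega.$ If $\tau\leq e^{\eta L/2},$ the left side is at most $\sqrt{2\pi}\,\tau\kappa(e^{\eta L})=o(1).$ In the remaining case put $z=\rho(\mu)/\tau.$ Then $\sqrt{2\pi}\,\tau\bar{\Phi}(z)<L^{2}$ and $\log\tau>\eta L/2,$ so $-\log\bar{\Phi}(z)\geq(1-o(1))\log\tau.$ Hence $z\rightarrow\infty$ and, as $-\log\bar{\Phi}(z)\sim z^{2}/2,$
\[
z^{2}\geq(2-o(1))\log\tau\geq(1-o(1))\eta L.
\]
It follows that $2\log\rho(\mu)=2\log\tau+2\log z\leq(1+o(1))z^{2}.$ Where $|y-\mu|\leq\eta\rho(\mu)$ we have $\omega(y)\leq\kappa((1-\eta)\rho(\mu)),$ and elsewhere $\varphi(y)\leq e^{-\eta^{2}z^{2}/2}.$ Therefore
\[
\int\varphi\,\omega\leq\frac{\sqrt{2\pi}\sqrt{2\log\rho(\mu)}}{(1-\eta)z}+\Omega e^{-\eta^{2}z^{2}/2}\leq\frac{\sqrt{2\pi}}{1-\eta}+o(1),
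\]
and (\ref{claim}) is proved.

Apply (\ref{claim}) with center $F(\mu),$ integrate with respect to $A,$ and use (\ref{compressed}). This gives
\[
\Omega\leq\int\tilde{g}\,\omega\leq W\left\{\frac{\sqrt{2\pi}}{1-\eta}+o(1)\right\}.
\]
So $\liminf w(\alpha)/L^{3/2}\geq4(1-\eta)(1-\eta^{3/2})/(3\sqrt{\pi}),$ and $\eta$ can be taken arbitrarily small.\smallskip

\textit{Upper bound.} Fix $\eta>0$ and take $\ell=L^{2}e^{L}.$ On $\{\mu:\rho(\mu)\geq e\}$ put $\tau(\mu)=1/\kappa(\rho(\mu)).$ Let $A_{0}$ be the measure on the curve $(\mu,\tau(\mu))$ whose density in $\mu$ is $(1+\eta)/\{\sqrt{2\pi}\tau(\mu)\}.$ Then
\[
\Vert A_{0}\Vert\leq\frac{2(1+\eta)}{\sqrt{2\pi}}\int_{1}^{\ell}\kappa(v)\,dv=\frac{4(1+\eta)}{3\sqrt{\pi}}(\log\ell)^{3/2},
\]
and the corresponding function is
\[
g_{0}(y)=(1+\eta)\int_{\{\rho(\mu)\geq e\}}\frac{e^{-(y-\mu)^{2}/2\tau(\mu)^{2}}}{\sqrt{2\pi}\,\tau(\mu)}\,d\mu.
\]

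Choose $B$ with $(1+\eta)(1-2\bar{\Phi}(B))>1.$ The function $1/\kappa(v)$ is $o(v)$ and its derivative tends to 0 as $v\rightarrow\infty.$ So $\tau(\mu)/\tau(y)\rightarrow1$ as $\rho(y)\rightarrow\infty,$ uniformly in $\ell$ and in $|\mu-y|\leq B\tau(y).$ Hence there is a $\rho_{0},$ depending only on $\eta,$ such that $g_{0}(y)>1$ whenever $\rho(y)\geq\rho_{0}.$ Form $A$ by adding to $A_{0}$ atoms of mass 2 at $(0,\rho_{0})$ and $(\ell,\rho_{0}).$ As $2e^{-1/2}>1,$ the resulting $g$ exceeds 1 on all of $[0,\ell].$

The $N(\mu,\tau(\mu)^{2})$ distribution gives $[0,\ell]^{c}$ probability at most $2\bar{\Phi}(\sqrt{2\log\rho(\mu)})\leq1/\rho(\mu).$ So, for all large $L,$
\[
\frac{\int_{\{g\leq1\}}g}{\int g}\leq\frac{1}{\ell}\int_{[0,\ell]^{c}}g\leq\frac{2(1+\eta)\log\ell+4\sqrt{2\pi}\rho_{0}}{\ell}<\frac{\alpha}{2}.
\]
Take $s=1,$ and let $\Pi$ be proportional to $\tau A(d\mu,d\tau)/k_{\tau}(1),$ which is a finite measure with compact support. The function $g$ is continuous and vanishes at infinity, so we can choose $\bar{x}$ with $g(\bar{x})=1.$ This prior and these data give back $A.$ By (\ref{reduce}), $p_{2}(x)<\alpha/2$ and $W(x)=\Vert A_{0}\Vert+4.$

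It remains to arrange that $p_{1}(x)\geq b.$ Keep $\alpha$ fixed, choose $b^{\prime}\in(b,1),$ and replace $\Pi$ by $(1-b^{\prime})\Pi+b^{\prime}\Pi^{N},$ where under $\Pi^{N}$ we have $\mu=0$ and $\log\sigma$ uniform on $[N,2N].$ This adds to $A$ a fixed multiple of $k_{\tau}(1)\Pi^{N}(d\mu,d\tau)/\tau,$ and we choose $\bar{x}$ so that the new $g$ equals 1 there. Since $k_{\tau}(1)\rightarrow0$ as $\tau\rightarrow\infty,$ the amounts added to $\Vert A\Vert$ and to $\int g$ tend to 0 as $N\rightarrow\infty.$ The new $g$ still exceeds 1 on $[0,\ell],$ so for large $N$ we have $p_{2}(x)\leq\alpha$ and $W(x)\leq\Vert A_{0}\Vert+5.$

The density of $V$ is now $m_{V}=(1-b^{\prime})m_{V}^{0}+b^{\prime}m_{V}^{N},$ where $m_{V}^{0}$ is positive and vanishes at infinity, and $m_{V}^{N}\leq1/N.$ Under the second component $V\rightarrow\infty$ in probability, and so $m_{V}(V)\rightarrow0$ in probability. At the observed value $V(x)=0,$ however, $m_{V}$ stays above $(1-b^{\prime})m_{V}^{0}(0)>0.$ Hence $\liminf_{N}p_{1}(x)\geq b^{\prime}>b.$

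Thus $w(\alpha)\leq\Vert A_{0}\Vert+5.$ Since $\log\ell\sim L$ and $\eta$ is arbitrary, the result follows.
\end{proof}

The priors that nearly attain the bound make $\sigma$ small when $\mu$ is near an end of its range. The conditional prior predictive density of $\bar{x}$ is then almost flat with very sharp edges. A value of $\bar{x}$ just past an edge has a tiny tail probability, although its density is still comparable to that in the interior.

\section{Conclusions}

For the models of Section 3, no choice of prior avoids the sensitivity that comes with prior-data conflict. The least possible sensitivity at conflict level $\alpha$ is given by the critical value of the likelihood ratio statistic, and for regular models the same is true in the limit. The association that Al-Labadi and Evans (2015) observed with conjugate priors is thus a property of these models themselves.

Inequality (\ref{main}) also gives a one-sided calibration of the maximized relative belief ratio. If $R(x)<\lambda_{\alpha},$ then there is no conflict at level $\alpha,$ and this conclusion requires the prior predictive density only at the observed data. There is no converse, because a diffuse prior makes $R(x)$ large without any conflict.

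More care is needed when a prior is checked one component at a time. By Proposition \ref{conditional}, a very small tail probability for a conditional prior is compatible with a sensitivity that is only a power of its logarithm. It therefore seems advisable to report $W(x)$ along with that check.

\section{References}

\noindent Aishwarya, G. and Li, D. (2024) The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664.\smallskip

\noindent Al-Labadi, L., Alzaatreh, A. and Evans, M. (2023) How to measure evidence and its strength: Bayes factors or relative belief ratios? arXiv:2301.08994.\smallskip

\noindent Al-Labadi, L. and Evans, M. (2015) Optimal robustness results for some Bayesian procedures and the relationship to prior-data conflict. arXiv:1504.06898. Revised version in Bayesian Analysis (2017), 12, 3, 705-728.\smallskip

\noindent Droste, W. and Wefelmeyer, W. (1985) A note on strong unimodality and dispersivity. Journal of Applied Probability, 22, 1, 235-239.\smallskip

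\noindent Edwards, W., Lindman, H. and Savage, L. J. (1963) Bayesian statistical inference for psychological research. Psychological Review, 70, 193-242.\smallskip

\noindent Evans, M. and Moshonov, H. (2006) Checking for prior-data conflict. Bayesian Analysis, 1, 4, 893-914.\smallskip

\noindent Evans, M. and Zheng, S. (2026) Confidence, statistical evidence and relative belief with applications to a problem in particle physics. arXiv:2606.10256.\smallskip

\noindent Huber, P. J. (1973) The use of Choquet capacities in statistics. Bulletin of the International Statistical Institute, 45, 181-191.\smallskip

\noindent Klaassen, C. A. J. (1985) Strong unimodality. Advances in Applied Probability, 17, 905-907.\smallskip

\noindent Lewis, T. and Thompson, J. W. (1981) Dispersive distributions, and the connection between dispersivity and strong unimodality. Journal of Applied Probability, 18, 1, 76-90.\smallskip

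\noindent Nott, D. J., Wang, X., Evans, M. and Englert, B.-G. (2020) Checking for prior-data conflict using prior-to-posterior divergences. Statistical Science, 35, 2, 234-253.\smallskip

\noindent Pr\'{e}kopa, A. (1973) On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged), 34, 335-343.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{flow}}

If $g_{n}\rightarrow g$ in $L^{1}(h\,dy),$ then
\[
|J(g_{n})-J(g)|\leq\int|g_{n}-g|\,h\,dy+\int g\,|\chi(g_{n})-\chi(g)|\,h\,dy.
\]
The first term tends to 0. So does the second, by dominated convergence along almost everywhere convergent subsequences. This proves continuity.

Now put $g=\sum_{i}w_{i}g_{i},$ $q_{i}=w_{i}g_{i}/g$ and $v=\sum_{i}q_{i}\xi_{i}.$ By (i), $\partial_{u}(hg_{i})+\dv(hg_{i}\xi_{i})=0$ for each $i,$ and taking the weighted sum gives
\begin{equation}
\partial_{u}(hg)+\dv(hgv)=0. \label{continuity}
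\end{equation}
We have $\nabla q_{i}=q_{i}\sum_{j}q_{j}(\nabla\log g_{i}-\nabla\log g_{j}).$ So, by (i) and (ii),
\[
\dv(hv)=h\sum_{i}\langle\xi_{i},\nabla q_{i}\rangle=h\sum_{i<j}q_{i}q_{j}\langle\xi_{i}-\xi_{j},\nabla\log g_{i}-\nabla\log g_{j}\rangle\leq0.
\]
Equation (\ref{continuity}) can also be written as $h\{\partial_{u}g+\langle v,\nabla g\rangle\}=-g\dv(hv).$ Using both forms,
\begin{align*}
\partial_{u}\{hg\chi(g)\}+\dv\{hg\chi(g)v\} & =hg\chi^{\prime}(g)\{\partial_{u}g+\langle v,\nabla g\rangle\}\\
& =-g^{2}\chi^{\prime}(g)\dv(hv)\geq0.
\end{align*}
Since $\chi$ vanishes near 0 and $g\leq\max_{i}g_{i},$ condition (iii) shows that $\chi(g)$ vanishes outside a compact subset of $U$ that does not depend on $u.$ On integrating over $U,$ the divergence term therefore contributes 0 and the derivative in $u$ can be taken outside the integral. This gives $\frac{d}{du}J(g(u,\cdot))\geq0.$

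\end{document}
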